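# UNDISCOUNTED MARKOV CONTROL PROCESSES WITH WEAKLY CONTINUOUS TRANSITIONS: BIAS AND OVERTAKING OPTIMALITY IN THE CLASS OF ALL POLICIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study discrete-time Markov control processes on Borel spaces with compact action sets, lower semicontinuous costs of weighted growth and a weakly continuous transition law. We assume a drift condition and geometric ergodicity, uniform over the stationary policies. After a change of topology, these hypotheses include those of Hernández-Lerma and Vega-Amaya (1998). We show that a bias-optimal stationary policy exists, and that it is optimal among *all* policies for Dutta's strong average criterion and for Flynn's opportunity cost. We then compute, for every policy, the largest amount by which it can be overtaken. The minimum of this amount is a constant $\theta\ge0$, so overtaking optimal policies exist if and only if $\theta=0$. This condition has a finite-horizon characterization, and it holds almost surely after a suitable, arbitrarily small, random perturbation of the cost.

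*Key words and phrases:* Markov control processes, weakly continuous transition law, bias optimality, opportunity cost, overtaking optimality.

**1. Introduction.** The long-run average cost (AC) of a policy ignores any bounded loss, and several finer criteria have been proposed to take such losses into account. Among them are the *overtaking optimality* (OO) of Gale (1967) and von Weizsäcker (1965), Veinott's (1966) *bias optimality*, Flynn's (1980) *opportunity cost* (OC), and Dutta's (1991) *D-strong average optimality* (D-strong AO).

Hernández-Lerma and Vega-Amaya (1998), hereafter HV, compared these criteria for Markov control processes on Borel spaces. They assumed setwise continuity of the transition law in the action, a common irreducibility measure, and uniform geometric ergodicity. Their Theorem 3.5 solves the average cost optimality equation (ACOE). Their Theorems 4.9 and 4.12 state that the four criteria above are equivalent, and admit an optimal policy, *within the class of stationary policies*. Citing an example of Brown (1965), they remark that the latter theorems do not extend to all policies.

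Two questions arise. What happens in the class of all policies? And is setwise continuity needed? It fails, for instance, for inventory systems whose demand has an atom.

Partial answers are known. Conditions for overtaking optimality were given by Denardo and Rothblum (1979) and by Leizarowitz (1996), whose necessary conditions concern finite state spaces. Nowak and Vega-Amaya (1999) gave a further counterexample. Hordijk and Yushkevich (1999) obtained Blackwell optimality among all policies in Borel models with transition densities, and in that setting part of our Theorem 4.2 can be deduced from their work. Hilgert and Hernández-Lerma (2003) passed from bias optimality to strong 0-discount optimality under an additional hypothesis. For weakly continuous transition laws, the results known to us stop at the average cost [Schäl (1993), Jaśkiewicz and Nowak (2006), Feinberg *et al.* (2012), Vega-Amaya (2018)].

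In this paper we answer both questions. We keep compact action sets and uniform geometric ergodicity, replace setwise by weak continuity, and assume no densities, minorization or common irreducibility measure (Assumptions 2.1 and 2.2). Theorem 4.2 gives a bias-optimal stationary policy, with bias $h$, which is D-strong AO among all policies. Let $D^u(\pi,x)$ be Dutta's cost, and let $\Delta(\pi,x)$ be the largest amount by which $\pi$ can be overtaken from the state $x$. Our main result, Theorem 4.3, gives constants $0\le\theta\le\omega$ such that

$$\Delta(\pi,x)-\theta=\mathrm{OC}(\pi,x)-\omega=D^u(\pi,x)-h(x)\ge0 \tag{1}$$

for *every* policy $\pi$ and state $x$. Thus the obstruction found by Brown affects overtaking optimality alone, and the number $\theta$ measures it exactly. Corollary 4.4 says when $\theta=0$, and Corollary 4.5 shows that this is the typical case.

Section 2 contains the model and the hypotheses. Sections 3 and 4 state the results on average and growth-sensitive criteria, and Section 5 proves them. Two examples are given in Section 6, and some open problems in Section 7.

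**2. Preliminaries.** Let $(X,A,\{A(x)\},Q,C)$ be a Markov control model. The state space $X$ and the action space $A$ are Borel spaces, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is a Borel set. The transition law is $Q$ and the one-stage cost is $C$. We write $\Pi$ for the class of all (randomized, history-dependent) policies. The measurable maps $f$ with $f(x)\in A(x)$ form the class $\mathbf F$ of stationary policies.

For functions $u$ on $X$ and $r$ on $\mathbb K$, and for $f\in\mathbf F$, put
$$Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a),\qquad r_f(x):=r(x,f(x)),\qquad P_fu:=(Qu)_f .$$
Integrals are written $\mu(u)$. Given a measurable $V\ge1$, let $L_V^\infty$ be the space of measurable $u$ with $\|u\|:=\sup|u|/V<\infty$, and let $[u]:=\inf_{c\in\mathbb R}\|u-c\|$. Define

$$Tu(x):=\inf_{a\in A(x)}[C(x,a)+Qu(x,a)]. \tag{2}$$

ASSUMPTION 2.1. (a) Each $A(x)$ is nonempty and compact. If $x_n\to x$ and $a_n\in A(x_n)$, then $\{a_n\}$ has a limit point in $A(x)$.

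(b) $C$ is lower semicontinuous (l.s.c.) on $\mathbb K$, and $|C(x,a)|\le\bar cV(x)$ for some constant $\bar c$.

(c) $Qu$ is continuous on $\mathbb K$ for every bounded continuous $u$.

(d) $V$ is continuous on $X$, and $QV$ is continuous on $\mathbb K$.

ASSUMPTION 2.2. There are $\beta,\gamma\in(0,1)$ and $b,M<\infty$ such that:

(a) $QV(x,a)\le\beta V(x)+b$ on $\mathbb K$;

(b) every $f\in\mathbf F$ has an invariant probability measure $\mu_f$ with $\mu_f(V)<\infty$, and $\|P_f^nu-\mu_f(u)\|\le M\gamma^n\|u\|$ for all $n\ge0$ and $u\in L_V^\infty$.

Put $B:=b/(1-\beta)$ and $\kappa:=1+B$. Assumption 2.2 gives, for all $f$, $\pi$, $x$ and $n$,

$$\mu_f(V)\le B,\qquad E_x^\pi V(x_n)\le\beta^nV(x)+B\le\kappa V(x). \tag{3}$$

In particular, we can fix a state $z$ with $V(z)\le B$.

Assumption 2.1 asks for continuity in the state, which HV do not. The next proposition shows that this is no restriction.

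PROPOSITION 2.3. *Suppose that $|C|\le\bar cV$ and that, for each $x$, the set $A(x)$ is nonempty and compact, $C(x,\cdot)$ is l.s.c., and $Qu(x,\cdot)$ is finite and continuous for $u=V$ and for all bounded measurable $u$. Then $X$ has a finer topology, with the same Borel sets, in which it is a Borel space and Assumption 2.1 holds.*

REMARK 2.4. The hypotheses of Proposition 2.3 follow from HV's Assumptions 2.4 and 2.5. Our Assumption 2.2 follows from their Proposition 2.6(c), Theorem 2.7 and Assumption 2.8. Since policies and costs depend only on the Borel sets, *all the optimality results below hold under the hypotheses of HV*.

REMARK 2.5. We use two published results.

(a) *Selection* [Kechris (1995), Theorem 18.18]. A Borel subset of $X\times A$ with $\sigma$-compact $x$-sections has a Borel projection on $X$, and it contains the graph of a Borel map defined on that projection.

(b) *Fatou's lemma* [Feinberg *et al.* (2014), Theorem 1.1]. If probability measures $\nu_n$ on a metric space converge weakly to $\nu$, and $u_n\ge0$ are measurable, then
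$$\liminf_n\nu_n(u_n)\ge\int\liminf_{n\to\infty,\,y'\to y}u_n(y')\,\nu(dy).$$

**3. Average-cost optimality criteria.** Let
$$J_n(\pi,x):=E_x^\pi\sum_{t=0}^{n-1}C(x_t,a_t),\qquad J(\pi,x):=\limsup_n\frac1nJ_n(\pi,x),$$
and let $J_n^*$ and $J^*$ be the corresponding infima over $\Pi$. A policy $\pi$ is *AC-optimal* at $x$ if $J(\pi,x)=J^*(x)$. It is *F-strong average optimal* (F-SAO) at $x$ if $[J_n(\pi,x)-J_n^*(x)]/n\to0$. When no state is mentioned, optimality is meant at every state.

We call $(\varrho^*,h,f)\in\mathbb R\times L_V^\infty\times\mathbf F$ a *canonical triplet*, and $f$ a *canonical policy*, if the ACOE holds:

$$\varrho^*+h=Th=C_f+P_fh . \tag{4}$$

Given such a triplet, define

$$\varphi(x,a):=C(x,a)+Qh(x,a)-h(x)-\varrho^*\ge0,\qquad A^*(x):=\{a\in A(x):\varphi(x,a)=0\}. \tag{5}$$

Let $\Phi_n(\pi,x):=\sum_{t<n}E_x^\pi\varphi(x_t,a_t)$ and $\Phi:=\lim_n\Phi_n\le\infty$. Summing (5) along a trajectory gives

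$$J_n(\pi,x)-n\varrho^*=h(x)+\Phi_n(\pi,x)-E_x^\pi h(x_n). \tag{6}$$

In particular, a canonical policy is optimal for every finite horizon with terminal cost $h$, which is the definition used by HV.

THEOREM 3.1. *Suppose that Assumptions 2.1 and 2.2 hold. Then:*

(a) *There is a canonical triplet $(\varrho^*,h,f)$ with $h$ l.s.c., and $J^*\equiv\varrho^*$. All canonical triplets have the same $\varrho^*$ and, up to an additive constant, the same $h$.*

(b) *For $\pi\in\Pi$ and $x\in X$, the following are equivalent: $\pi$ is AC-optimal at $x$; $\pi$ is F-SAO at $x$; $\Phi_n(\pi,x)/n\to0$.*

(c) *A policy $f\in\mathbf F$ is AC-optimal if and only if $\varphi_f=0$ $\mu_f$-a.e. It is canonical if and only if $\varphi_f=0$ everywhere.*

REMARK 3.2. The two conditions in (c) differ, since the action taken at a state which is never revisited does not affect the average cost. The equivalence of "AC-optimal" and "canonical" in HV's Theorem 3.5(b) must therefore be read modulo $\mu_f$-null sets, as in their Remark 2.9(a).

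**4. Growth-sensitive criteria.** Throughout this section $\varrho^*$ and $h$ are as in Theorem 3.1.

DEFINITION 4.1. (a) Let $D^u(\pi,x)$ and $D^l(\pi,x)$ be the upper and lower limits of $J_n(\pi,x)-n\varrho^*$, and let $\mathrm{OC}(\pi,x):=\limsup_n[J_n(\pi,x)-J_n^*(x)]$. A policy is *D-strong AO* if it minimizes $D^u$ over $\Pi$, and *OC-optimal* if it minimizes OC over $\Pi$.

(b) The *overtaking deficit* of $\pi$ at $x$ is

$$\Delta(\pi,x):=\sup_{\pi'\in\Pi}\ \limsup_{n\to\infty}\,[J_n(\pi,x)-J_n(\pi',x)]\ge0. \tag{7}$$

The policy $\pi$ is *OO* at $x$ if $\Delta(\pi,x)=0$. It is *OO in* $\mathbf F$ if this holds at every $x$ with $\pi'$ restricted to $\mathbf F$. It is *strong OO* if, for all $\pi'$ and $x$, $J_n(\pi,x)\le J_n(\pi',x)$ for all large $n$.

(c) The *bias* of $f\in\mathbf F$ is $\bar h_f:=\sum_{t\ge0}[P_f^tC_f-\mu_f(C_f)]$. We call $f$ *bias-optimal* if it is AC-optimal and $\bar h_f\le\bar h_g$ for every AC-optimal $g\in\mathbf F$.

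For $0<\alpha<1$, let $v_\alpha(x):=\inf_\Pi E_x^\pi\sum_t\alpha^tC(x_t,a_t)$.

THEOREM 4.2. *Under Assumptions 2.1 and 2.2 there is a canonical policy $f^*$ that maximizes $\mu_f(h)$ over all canonical policies. Normalize $h$ so that $\mu_{f^*}(h)=0$. Then:*

(a) *$J_n(f^*,x)-n\varrho^*\to h(x)$, whereas for all $\pi\in\Pi$ and $x\in X$,*

$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N[J_n(\pi,x)-n\varrho^*]\ge h(x)+\Phi(\pi,x). \tag{8}$$

*In particular, $f^*$ is D-strong AO in $\Pi$.*

(b) *$v_\alpha-\varrho^*/(1-\alpha)\to h$ in $L_V^\infty$ as $\alpha\uparrow1$.*

(c) *For $f\in\mathbf F$ the following are equivalent: $f$ is bias-optimal; $f$ is D-strong AO in $\Pi$; $f$ is OO in $\mathbf F$; $f$ is canonical and $\mu_f(h)=0$.*

By (a) and (c), bias-optimal policies are average overtaking optimal in $\Pi$ in the sense of Veinott (1966). By (b), they are also strong 0-discount optimal, with no additional hypothesis.

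From now on $h$ is normalized as in Theorem 4.2. Let $\widehat J_n$ be the optimal $n$-stage cost in the *reduced model*, in which only the actions in $A^*(x)$ are allowed.

THEOREM 4.3. *Under Assumptions 2.1 and 2.2 there are constants $0\le\theta\le\omega<\infty$ such that*

$$\widehat J_n-n\varrho^*\to h-\theta,\qquad J_n^*-n\varrho^*\to h-\omega \tag{9}$$

*geometrically fast in $L_V^\infty$. For all $\pi\in\Pi$ and $x\in X$,*

$$\Delta(\pi,x)-\theta=\mathrm{OC}(\pi,x)-\omega=D^u(\pi,x)-h(x)\in[0,\infty], \tag{10}$$

*and the common value is $0$ for $\pi=f^*$. Moreover,*

$$\min_{\pi\in\Pi}D^l(\pi,x)=h(x)-\theta . \tag{11}$$

*The supremum in (7) and the minimum in (11) are attained by deterministic Markov policies of the reduced model.*

The relations between the criteria, now in the whole class $\Pi$, are therefore as follows.

DIAGRAM 1.
$$\text{OO}\ \Rightarrow\ \text{minimal deficit}\ \Leftrightarrow\ \text{OC-optimal}\ \Leftrightarrow\ \text{D-strong AO}\ \Rightarrow\ \text{F-SAO}\ \Leftrightarrow\ \text{AC-optimal}.$$

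The first implication can be reversed exactly when $\theta=0$.

COROLLARY 4.4. *Under Assumptions 2.1 and 2.2 the following are equivalent:*

(i) *some policy in $\Pi$ is OO at some state;*

(ii) *every bias-optimal stationary policy is OO in $\Pi$ at every state;*

(iii) *$\theta=0$;*

(iv) *$J_n(f^*,\cdot)=\widehat J_n$ $\mu_{f^*}$-a.e., for every $n$.*

*These conditions hold if $A^*(x)$ is a singleton for $\mu_{f^*}$-a.e. $x$. If $A^*(x)$ is a singleton for every $x$, then $f^*$ is strong OO in $\Pi$.*

Condition (iv) says that $f^*$, started in its steady state, is optimal in the reduced model for every finite horizon.

For the next result, fix continuous functions $r_i:\mathbb K\to[-1,1]$, $i\ge1$, whose integrals separate the probability measures on $\mathbb K$. Such a sequence exists because $\mathbb K$ is separable and metrizable.

COROLLARY 4.5. *Suppose that Assumptions 2.1 and 2.2 hold, and let $\varepsilon>0$. Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_i$ uniform on $[-\varepsilon2^{-i},\varepsilon2^{-i}]$. Then, almost surely, the model with cost $C+\sum_i\xi_ir_i$ has a stationary policy that is OO in $\Pi$.*

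**5. Proofs**

*Proof of Proposition 2.3.* We use the classical device of refining a topology to make Borel functions continuous [Kechris (1995), Section 13]. As in the construction of the Ray topology, it has to be iterated.

Give $A$ a totally bounded metric $d_A$, with compact completion $\bar A$, and fix a countable dense set $E\subset A$. Let $r$ be a real Borel function on $\mathbb K$ that is l.s.c. in $a$, and put
$$r^{e,m}(x):=\min_{a\in A(x)}[r(x,a)+m\,d_A(a,e)],\qquad e\in E,\ m\in\mathbb N.$$
These functions are Borel by Remark 2.5(a).

Suppose that a metrizable topology on $X$ makes them continuous, both for the given $r$ and for $r=0$. Let $x_n\to x$ and $a_n\in A(x_n)$. Passing to a subsequence, assume that $a_n\to a\in\bar A$. The case $r=0$ gives $d_A(e,A(x))\le d_A(e,a)$ for all $e\in E$, so $a\in A(x)$. Also,
$$\liminf_n r(x_n,a_n)\ge r^{e,m}(x)-m\,d_A(a,e).$$
Letting $e\to a$ and then $m\to\infty$, the right side tends to $r(x,a)$. Hence Assumption 2.1(a) holds and $r$ is l.s.c. on $\mathbb K$.

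Let $\mathcal G_0$ consist of $V$ and the functions $r^{e,m}$ for $r=0,\,C,\,QV,\,-QV$. Given a countable family $\mathcal G_k$, let $\tau_k$ be the topology generated by $\mathcal G_k$ and the original topology. Choose a countable base $\mathcal U_k$ of $\tau_k$ that is closed under finite unions and, if $k\ge1$, contains $\mathcal U_{k-1}$. Form $\mathcal G_{k+1}$ by adding to $\mathcal G_k$ the functions $r^{e,m}$ for $r=Q(U\,|\,\cdot)$, $U\in\mathcal U_k$.

Let $\tau$ be generated by all the $\tau_k$. Then $(X,\tau)$ is homeomorphic to the graph of a Borel map $X\to\mathbb R^{\mathbb N}$, so it is a Borel space with the same Borel sets. Parts (a), (b) and (d) of Assumption 2.1 hold by the preceding paragraph. Every $\tau$-open set $U$ is an increasing union of members of $\bigcup_k\mathcal U_k$, so $Q(U\,|\,\cdot)$ is l.s.c. on $\mathbb K$. Part (c) follows from the portmanteau theorem. ∎

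The next lemma is a convergence result for value iteration. For results of this type under other hypotheses see Schweitzer and Federgruen (1979), and Gordienko and Hernández-Lerma (1995). We give a proof because we need constants that do not depend on the function $\psi$.

LEMMA 5.1. *Under Assumption 2.2 there are $M_1<\infty$ and $\gamma_1<1$, depending only on $\beta,b,M,\gamma$, with the following property. Let $\psi:\mathbb K\to[0,\infty]$ be measurable, with $\psi_{f_0}=0$ for some $f_0\in\mathbf F$. Let $u_j\in L_V^\infty$ and $g_j\in\mathbf F$ satisfy*

$$u_{j+1}(x)=\max_{a\in A(x)}[Qu_j(x,a)-\psi(x,a)]=P_{g_j}u_j(x)-\psi_{g_j}(x),\qquad j\ge0. \tag{12}$$

*Then there is a constant $u_\infty$ such that $\|u_j-u_\infty\|\le M_1\gamma_1^j\|u_0\|$ for all $j$.*

*Proof. Step 1: reduction.* We have $P_{f_0}u_j\le u_{j+1}\le P_{g_j}u_j$ and $Q(V-B)\le\beta(V-B)$. Hence, for $c\in\mathbb R$, $r\ge0$ and either sign,

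$$\pm(u_j-c)\le r(V-B)\ \Longrightarrow\ \pm(u_{j+1}-c)\le\beta r(V-B). \tag{13}$$

In particular,

$$\|u_j-c\|\le r\ \Longrightarrow\ |u_{j+m}-c|\le r(\beta^mV+B)\le\kappa rV\quad\text{for all }m\ge0. \tag{14}$$

It suffices to find $k$, depending only on $\beta,b,M,\gamma$, such that $\|u_0\|\le1$ implies $\|u_k-c\|\le1/2$ for some constant $c$. Indeed, the form of (12) is preserved by time shifts, by subtracting constants, and by positive scaling of $u_j$ and $\psi$. We then obtain constants $c_l$ with $\|u_{lk}-c_l\|\le2^{-l}\|u_0\|$. Evaluating (14) at $z$ gives $|c_{l+1}-c_l|\le(\kappa+1)B2^{-l}\|u_0\|$, and the lemma follows with $u_\infty=\lim c_l$.

So let $\|u_0\|\le1$, and put
$$K_1:=\kappa+1,\quad \Lambda:=2(K_1B+B+1),\quad K_2:=4(\Lambda+4B+1),\quad K_3:=M\kappa+\Lambda+B+K_1 .$$
For an integer $n$, put
$$\varepsilon:=\max(\beta,\gamma)^n,\qquad\delta:=n\varepsilon,\qquad \ell:=\lceil(2B+1)/\varepsilon\rceil .$$
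Take $n$ so large that $K_3\beta^n\le1$, $M(\Lambda+1)\gamma^n\le1$ and $\Lambda\delta\le1$.

*Step 2: a time window in which the bounds hardly move.* For $j\ge n$, define
$$s_j:=\inf\{c:u_j\le c+r(V-B)\text{ for some }r\in[0,\delta]\},$$
$$i_j:=\sup\{c:u_j\ge c-r(V-B)\text{ for some }r\in[0,\delta]\}.$$
By (13), $s_j$ is nonincreasing, $i_j$ is nondecreasing, and $-B\le i_j\le u_j(z)\le s_j\le B$. Hence there is $t$ with
$$n\le t\le k:=n+\lceil2B/\delta\rceil(\ell+2n)$$
such that $s_j-i_j$ decreases by at most $\delta$ between $j=t$ and $j=t':=t+\ell+2n$. Write $s:=s_t$ and $i:=i_t$. Then $i-\delta V\le u_j\le s+\delta V$ for all $j\ge t$.

For $t\le j\le t'-n$, $0\le K\le K_3$ and $c\in\mathbb R$, we have

$$u_j\le c+K\delta V\ \Rightarrow\ s\le c+(KB+1)\delta,\qquad u_j\ge c-K\delta V\ \Rightarrow\ i\ge c-(KB+1)\delta. \tag{15}$$

For the first implication, write $c+K\delta V=(c+KB\delta)+K\delta(V-B)$ and apply (13) $n$ times. This gives $s_{j+n}\le c+KB\delta$, while $s\le s_{j+n}+\delta$. The second implication is symmetric.

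*Step 3: a stationary policy built from the $g_j$.* Put $N:=t+\ell$, $c:=s-\Lambda\delta$, and
$$W:=\max_{t\le j\le N}\,[u_j-c-\varepsilon(N-j)]^+ .$$
Then $0\le W\le(\Lambda+V)\delta$. Let $j(x)$ be the largest index that maximizes $u_j(x)-\varepsilon(N-j)$. Set $g(x):=g_{j(x)-1}(x)$ if $W(x)>0$ and $j(x)>t$, and $g(x):=f_0(x)$ otherwise. Then $g\in\mathbf F$.

In the first case (12) gives $W(x)+\psi_g(x)\le P_gW(x)+\varepsilon$. In the second case $\psi_g(x)=0$ and $W(x)\le\varepsilon V(x)$, because $u_t\le\varepsilon V+B$, $c\ge-B-1$ and $\varepsilon\ell\ge2B+1$. Thus $W+\psi_g\le P_gW+\varepsilon V$ on $X$. Iterate this $n$ times and use Assumption 2.2(b). With $\bar w:=\mu_g(W)$, we get

$$W+\sum_{m<n}P_g^m\psi_g\le P_g^nW+\kappa\delta V\le\bar w+K_1\delta V. \tag{16}$$

*Step 4: some $u_j$ exceeds $c$ on a set of substantial $\mu_g$-measure.* By (16), $u_N\le c+\bar w+K_1\delta V$. Hence (15) gives $\bar w\ge(\Lambda-K_1B-1)\delta$. On the other hand, $\bar w\le\Lambda\delta\,\mu_g(W>0)+B\delta$. Therefore $\mu_g(W>0)\ge1/2$ and, by (3), $\mu_g(W>0,\ V\le4B)\ge1/4$.

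On the latter set, $u_{j(x)}(x)>c$ and $N-j(x)<n(\Lambda+4B)$. So $j(x)$ takes at most $n(\Lambda+4B+1)$ values there, and for some $j\in[t,N]$ we have $\mu_g(u_j>c)\ge1/(K_2n)$. Since $u_j\ge i-\delta V$ everywhere,

$$\mu_g(u_j)\ge i-B\delta+\frac{(c-i)^+}{K_2n}. \tag{17}$$

*Step 5: conclusion.* Use (12), (16), $\|u_j\|\le\kappa$ and $\bar w\le(\Lambda+B)\delta$ to obtain
$$u_{j+n}\ge P_g^nu_j-\sum_{m<n}P_g^m\psi_g\ge\mu_g(u_j)-K_3\delta V .$$
As $j+n\le t'-n$, (15) yields $i\ge\mu_g(u_j)-(K_3B+1)\delta$. Together with (17), this gives
$$s-i\le\Lambda\delta+K_2(K_3B+B+1)\,n\delta .$$
Since $n\delta=n^2\varepsilon\to0$, we can fix $n$, depending only on $\beta,b,M,\gamma$, so that $\delta+s-i\le1/2$. Then $\|u_k-s\|\le1/2$. ∎

LEMMA 5.2. *Under Assumption 2.2 there is $K_0<\infty$ with the following property. If $y\in L_V^\infty$, $f,g\in\mathbf F$, $e\ge0$ and $P_fy-eV\le y\le P_gy+eV$, then $[y]\le K_0e$.*

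*Proof.* Define $\psi(x,f(x)):=0$, and $\psi(x,g(x)):=(P_gy-y)^+(x)$ when $g(x)\ne f(x)$. Let $\psi:=\infty$ elsewhere. The operator $Su:=\max_a[Qu-\psi]$ maps $L_V^\infty$ into itself and has measurable maximizers, since at most two actions compete.

We have $Sy=\max\{P_fy,\min(P_gy,y)\}$, so $\|Sy-y\|\le e$. By Assumption 2.2(a), every power of $S$ is Lipschitz with constant $\kappa$. Hence $\|S^ky-y\|\le k\kappa e$. Choose $k$ with $M_1\gamma_1^k\le1/2$. Lemma 5.1, applied to $u_0=y-c$ for each constant $c$, gives $[S^ky]\le[y]/2$. Thus $[y]\le2k\kappa e$. ∎

*Proof of Theorem 3.1.* (a) Let $\mathcal L$ be the closed cone of l.s.c. functions in $L_V^\infty$. If $u\in\mathcal L$, then $u+\|u\|V$ is nonnegative and l.s.c., so $Qu$ is l.s.c. on $\mathbb K$. By Assumption 2.1(a) and Remark 2.5(a), $Tu\in\mathcal L$ and the infimum in (2) is attained by some member of $\mathbf F$. In particular, $J_n^*=T^n0$.

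The map $u\mapsto T(\alpha u)$ is a contraction of $\mathcal L$ for the equivalent norm with weight $V+p$, where $p$ is chosen so that $\alpha(1+b/p)<1$. Its fixed point is $v_\alpha$, and a minimizer $f_\alpha\in\mathbf F$ satisfies $v_\alpha=\sum_t\alpha^tP_{f_\alpha}^tC_{f_\alpha}$. Put
$$\varrho_\alpha:=\mu_{f_\alpha}(C_{f_\alpha}),\qquad h_\alpha:=v_\alpha-\varrho_\alpha/(1-\alpha).$$
Then $\|h_\alpha\|\le\bar cM/(1-\gamma)$ and $\varrho_\alpha+h_\alpha=T(\alpha h_\alpha)$. Hence $\|Th_\alpha-h_\alpha-\varrho_\alpha\|=O(1-\alpha)$.

Now let $u,v\in L_V^\infty$ have minimizers $f,g\in\mathbf F$ in (2). Suppose that $\|Tu-u-r\|\le e$ and $\|Tv-v-r'\|\le e$ for constants $r,r'$. With $y:=u-v$ we have $P_fy\le Tu-Tv\le P_gy$, and so
$$P_fy-2eV\le y+r-r'\le P_gy+2eV .$$
Integrate the first inequality against $\mu_f$ and the second against $\mu_g$, and then apply Lemma 5.2. This gives

$$|r-r'|\le2Be,\qquad \|y-y(z)\|\le\kappa[y]\le2\kappa^2K_0e. \tag{18}$$

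Apply (18) to $h_\alpha$ and $h_{\alpha'}$. As $\alpha\uparrow1$, it follows that $\varrho_\alpha$ converges to some $\varrho^*$ and $h_\alpha-h_\alpha(z)$ converges in norm to some $h\in\mathcal L$, both with error $O(1-\alpha)$. Since $T$ is continuous, $\varrho^*+h=Th$, and any minimizer completes a canonical triplet. Uniqueness is (18) with $e=0$. For later use we record that

$$v_\alpha=\frac{\varrho^*}{1-\alpha}+h+c_\alpha+(1-\alpha)w_\alpha,\qquad c_\alpha\in\mathbb R,\quad \sup_\alpha\,(|c_\alpha|+\|w_\alpha\|)<\infty. \tag{19}$$

By (3), the last term in (6) is bounded in $n$ and $\pi$. Hence $J_n^*/n\to\varrho^*$ and $J^*\equiv\varrho^*$.

Part (b) follows from (6) in the same way. For (c), integrating (5) gives $J(f,\cdot)=\mu_f(C_f)=\varrho^*+\mu_f(\varphi_f)$. The statement on canonical policies follows from the uniqueness in (a). ∎

HV, following Nowak (1992), obtain a bias-optimal policy by solving an average cost problem in the reduced model, with cost $-h$. Under Assumption 2.1 that argument breaks down, because $-h$ need not be l.s.c. and the sets $A^*(x)$ need not satisfy Assumption 2.1(a). We restore both properties by changing the metric. If $d$ is a metric for $X$, put
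$$d'(x,y):=d(x,y)+|h(x)-h(y)|.$$
The space $(X,d')$ is isometric to the graph of $h$, so it has the same Borel sets as $X$. The next lemma shows that weak continuity survives this change along nearly optimal actions.

LEMMA 5.3. *Suppose that Assumptions 2.1 and 2.2 hold. Let $d'(y_m,x)\to0$, $a_m\in A(y_m)$ and $\varphi(y_m,a_m)\to0$. Then, along a subsequence, $a_m\to a\in A^*(x)$, $Qh(y_m,a_m)\to Qh(x,a)$, and $Q(\cdot\,|\,y_m,a_m)\to Q(\cdot\,|\,x,a)$ weakly on $(X,d')$.*

*Proof.* Pass to a subsequence with $a_m\to a\in A(x)$. Write $\nu_m:=Q(\cdot\,|\,y_m,a_m)$ and $\nu:=Q(\cdot\,|\,x,a)$. Then
$$C(y_m,a_m)+\nu_m(h)\to\varrho^*+h(x)\le C(x,a)+\nu(h).$$
Both $C$ and $Qh$ are l.s.c. Hence equality holds, which means $a\in A^*(x)$, and also $\nu_m(h)\to\nu(h)$.

Choose bounded $d$-continuous functions $q_k\uparrow h+\|h\|V$, and put $h_k:=q_k-\|h\|V$. By Assumption 2.1(c) and (d), $\lim_m\nu_m(h-h_k)=\nu(h-h_k)$, and this tends to $0$ as $k\to\infty$.

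Any bounded $d'$-Lipschitz function can be written as $G(y,h(y))$, with $G$ bounded and Lipschitz on $X\times\mathbb R$. It differs from the bounded $d$-continuous function $G(y,h_k(y))$ by at most $\mathrm{Lip}(G)(h-h_k)(y)$. Letting $m\to\infty$ and then $k\to\infty$, we see that its $\nu_m$-integral converges to its $\nu$-integral. ∎

*Proof of Theorem 4.2.* Substituting (19) in $v_\alpha=T(\alpha v_\alpha)$ gives

$$c_\alpha+w_\alpha(x)=\min_{a\in A(x)}\Big[\frac{\varphi(x,a)}{1-\alpha}-Qh(x,a)+\alpha Qw_\alpha(x,a)\Big], \tag{20}$$

and the minimum is attained at $f_\alpha(x)$. If $f$ is canonical, take $a=f(x)$ in (20) and integrate against $\mu_f$. This yields $\limsup_{\alpha\uparrow1}c_\alpha\le-\mu_f(h)$.

For the opposite bound we take a generalized lower limit, as in Schäl (1993), but with respect to $d'$. Choose $\alpha_n\uparrow1$ with $c_{\alpha_n}\to c:=\liminf_{\alpha\uparrow1}c_\alpha$. Put $K:=\sup_\alpha\|w_\alpha\|$ and
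$$w(x):=\sup_{m\ge1}\ \inf\{w_{\alpha_n}(y):n\ge m,\ d'(x,y)<1/m\}.$$
The function $w$ is $d'$-l.s.c., and $\|w\|\le K$.

Fix $x$. Choose $n_m\to\infty$ and $y_m$ with $d'(y_m,x)\to0$ and $w_{\alpha_{n_m}}(y_m)\to w(x)$. Let $a_m:=f_{\alpha_{n_m}}(y_m)$. By (20), $\varphi(y_m,a_m)=O(1-\alpha_{n_m})$, so Lemma 5.3 applies and gives a limit $a\in A^*(x)$. Drop the nonnegative first term in (20), and apply Remark 2.5(b) on $(X,d')$ to the functions $w_{\alpha_{n_m}}+KV$. Since $QV$ is continuous, we obtain

$$c+w(x)\ge-Qh(x,a)+Qw(x,a). \tag{21}$$

The set of $a\in A^*(x)$ satisfying (21) is thus nonempty. It is compact, by Lemma 5.3 with $y_m\equiv x$ and Remark 2.5(b). Its graph is Borel, so it has a measurable selector $f^*$, which is canonical. Integrating (21) against $\mu_{f^*}$ gives $c\ge-\mu_{f^*}(h)$.

Consequently $c_\alpha\to-\mu_{f^*}(h)$, and $\mu_f(h)\le\mu_{f^*}(h)$ for every canonical $f$. After the normalization of $h$ we have $c_\alpha\to0$, and (19) proves (b).

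(a) The first assertion follows from (6) and Assumption 2.2(b). If $\Phi(\pi,x)=\infty$, then (8) follows from (6) and (3). Otherwise, use the inequality in (20) at $(x_t,a_t)$, take expectations and sum over $t<N$:
$$\sum_{t=1}^NE_x^\pi h(x_t)\le-Nc_\alpha+\frac{\Phi(\pi,x)}{1-\alpha}+E_x^\pi w_\alpha(x_N)-w_\alpha(x)-(1-\alpha)\sum_{t=1}^NE_x^\pi w_\alpha(x_t).$$
Divide by $N$, let $N\to\infty$, and then let $\alpha\uparrow1$. By (3), $\limsup_NN^{-1}\sum_{t=1}^NE_x^\pi h(x_t)\le0$. Now (8) follows from (6).

(c) For $f\in\mathbf F$, (6) shows that $J_n(f,\cdot)-n\varrho^*$ converges to
$$D(f,\cdot):=h+\Phi(f,\cdot)-\mu_f(h).$$
This limit equals $\bar h_f$ if $f$ is AC-optimal, and $+\infty$ otherwise. By (a), $D(f,\cdot)\ge h+\Phi(f,\cdot)\ge h=D(f^*,\cdot)$. Hence each of the first three properties is equivalent to $D(f,\cdot)=h$. This equality holds if and only if $\Phi(f,\cdot)\equiv0$ and $\mu_f(h)=0$, which is the fourth property. ∎

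*Proof of Theorem 4.3. Step 1: penalized problems.* For $1\le\lambda<\infty$ put
$$u_j^\lambda:=\lambda\big[h+j\varrho^*-T^j\big((1-1/\lambda)h\big)\big].$$
Then $u_0^\lambda=h$, and (5) gives
$$Qu_j^\lambda-\lambda\varphi=\lambda\big[h+(j+1)\varrho^*-C-Q\,T^j\big((1-1/\lambda)h\big)\big].$$
Since $(1-1/\lambda)h\in\mathcal L$, this function is upper semicontinuous in $a$, and

$$u_{j+1}^\lambda(x)=\max_{a\in A(x)}[Qu_j^\lambda(x,a)-\lambda\varphi(x,a)], \tag{22}$$

with maximizers in $\mathbf F$. By (22), $u_j^\lambda$ is nonincreasing in $\lambda$. By (14), $\|u_j^\lambda\|\le\kappa\|h\|$. Let $u_j^\infty$ be the pointwise limit as $\lambda\to\infty$.

The bracket in (22) decreases to $Qu_j^\infty(x,a)$ if $a\in A^*(x)$, and to $-\infty$ otherwise. When upper semicontinuous functions decrease on a compact set, their limit is upper semicontinuous and their maxima converge to its maximum. Hence (22) also holds for $\lambda=\infty$, with the convention $\infty\cdot0=0$. By Remark 2.5(a) it has maximizers $g_j\in\mathbf F$, and these take values in $A^*(x)$.

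Lemma 5.1, with $\psi=\lambda\varphi$ and $f_0=f^*$, now gives constants $\theta_\lambda$ such that

$$\|u_j^\lambda-\theta_\lambda\|\le M_1\gamma_1^j\|h\|\qquad\text{for all }j\text{ and }1\le\lambda\le\infty. \tag{23}$$

Put $\theta:=\theta_\infty$ and $\omega:=\theta_1$. The bound (23) is uniform in $\lambda$, and $u_j^\lambda(z)\downarrow u_j^\infty(z)$ for each $j$. Therefore $\theta_\lambda\downarrow\theta$, and in particular $\theta\le\omega$. Also $\theta\ge0$, because $u_j^\infty\ge P_{f^*}^jh\to0$.

By definition, $u_j^1=h+j\varrho^*-J_j^*$. By (22), $u_j^\infty(x)$ is the maximum of $E_x^\pi h(x_j)$ over the policies of the reduced model. So (6) gives $u_j^\infty=h+j\varrho^*-\widehat J_j$. This proves (9), and with it the second equality in (10). The common value is nonnegative, and zero for $f^*$, by Theorem 4.2(a).

*Step 2: a lower bound for every policy.* We claim that

$$D^l(\pi,x)\ge h(x)+\Phi(\pi,x)-\theta\qquad\text{for all }\pi\in\Pi. \tag{24}$$

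This is clear from (6) if $\Phi(\pi,x)=\infty$. Otherwise, for $\lambda<\infty$ and $n\ge j$, (22) gives
$$E_x^\pi h(x_n)\le E_x^\pi u_j^\lambda(x_{n-j})+\lambda\sum_{t=n-j}^{n-1}E_x^\pi\varphi(x_t,a_t).$$
The last sum tends to $0$ as $n\to\infty$. By (23) and (3),
$$\limsup_nE_x^\pi h(x_n)\le\theta_\lambda+M_1\gamma_1^j\|h\|\kappa V(x).$$
Let $j\to\infty$ and then $\lambda\to\infty$. The upper limit is at most $\theta$, and (6) yields (24).

*Step 3: the bound is attained along any sparse sequence of horizons.* Let $0=n_0<n_1<\cdots$ satisfy $n_m-n_{m-1}\to\infty$. Let $\pi'$ be the Markov policy that uses $g_{n_m-t-1}$ at the times $t\in[n_{m-1},n_m)$. Then $\Phi(\pi',x)=0$ and, by (23) and (3),
$$E_x^{\pi'}h(x_{n_m})=E_x^{\pi'}u^\infty_{n_m-n_{m-1}}(x_{n_{m-1}})\to\theta .$$
Hence $J_{n_m}(\pi',x)-n_m\varrho^*\to h(x)-\theta$. Together with (24), this proves (11).

Finally, fix $\pi$ and $x$. Inequality (24), applied to the competing policy in (7), gives $\Delta(\pi,x)\le D^u(\pi,x)-h(x)+\theta$. For the reverse inequality, choose the sparse sequence $\{n_m\}$ so that $J_{n_m}(\pi,x)-n_m\varrho^*\to D^u(\pi,x)$. The corresponding policy $\pi'$ satisfies
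$$J_{n_m}(\pi,x)-J_{n_m}(\pi',x)\to D^u(\pi,x)-h(x)+\theta .$$
This proves the first equality in (10), and shows that $\pi'$ attains the supremum in (7). ∎

*Proof of Corollary 4.4.* By (10) and Theorem 4.2(c), $\Delta\ge\theta$ always, with equality for bias-optimal policies. So (i), (ii) and (iii) are equivalent.

Next, $J_n(f^*,\cdot)-\widehat J_n=u_n^\infty-P_{f^*}^nh\ge0$, and the $\mu_{f^*}$-integral of this function is $\mu_{f^*}(u_n^\infty)$. These integrals are nondecreasing in $n$, since $u_{n+1}^\infty\ge P_{f^*}u_n^\infty$, and they converge to $\theta$. Hence (iii) and (iv) are equivalent.

If $A^*(x)$ is a singleton a.e., then induction and the invariance of $\mu_{f^*}$ give $u_n^\infty=P_{f^*}^nh$ a.e., which is (iv).

Suppose that $A^*(x)$ is a singleton everywhere, and fix $\pi$ and $x$. If $\Phi(\pi,x)=0$, then $\pi$ and $f^*$ induce the same law from $x$. Otherwise (24) gives $\liminf_n[J_n(\pi,x)-J_n(f^*,x)]\ge\Phi(\pi,x)>0$. Thus $f^*$ is strong OO. ∎

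*Proof of Corollary 4.5.* We use the differentiability argument for generic uniqueness of minimizing measures [cf. Mañé (1996)]. For $\xi\in\ell^1$, the cost $C+\sum\xi_ir_i$ satisfies Assumption 2.1(b). Let $\nu_f$ be the image of $\mu_f$ under $x\mapsto(x,f(x))$. By Theorem 3.1 the optimal average cost is
$$\varrho^*(\xi)=\min_{f\in\mathbf F}\Big[\nu_f(C)+\sum_i\xi_i\nu_f(r_i)\Big],$$
which is concave and Lipschitz on $\ell^1$. As a function of one coordinate, it is differentiable outside a countable set. By Fubini's theorem, almost surely all its partial derivatives exist at $\xi$.

Fix such a $\xi$, and consider the perturbed model. Every canonical $f$ attains the minimum above, so $\nu_f(r_i)=\partial_i\varrho^*(\xi)$ for all $i$. Hence $\nu_f=\nu_{f^*}$.

The sets $A^*(x)\setminus\{f^*(x)\}$ are $\sigma$-compact and have a Borel graph. By Remark 2.5(a), there is a canonical $g$ with $g(x)\ne f^*(x)$ whenever $A^*(x)$ is not a singleton. Since $\nu_g=\nu_{f^*}$, we have $g=f^*$ $\mu_{f^*}$-a.e. Thus $A^*(x)$ is a singleton a.e., and Corollary 4.4 applies. ∎

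**6. Examples.** The first example satisfies our assumptions but in general not those of HV. The second shows that $\theta$ and $\omega$ can be positive and distinct.

EXAMPLE 6.1. Consider the inventory system of HV's Section 6,
$$x_{t+1}=(x_t+a_t-\zeta_t)^+,\qquad X=[0,\infty),\quad A(x)=[0,\bar a],$$
with i.i.d. demands $\zeta_t\ge0$ such that $E\zeta_0>\bar a$. HV require a bounded continuous demand density. Here the demand distribution is otherwise arbitrary. If it has an atom, then $Q$ is not setwise continuous in the action.

Choose $r>0$ with $\gamma:=Ee^{r(\bar a-\zeta_0)}<1$, and let $V(x):=e^{rx}$. Let $C$ be any l.s.c. cost with $|C|\le\bar cV$. This allows a set-up cost $1_{\{a>0\}}$ and a fixed stock-out penalty, whose expectation is a multiple of $P(\zeta_0>x+a)$. Assumption 2.1 holds by dominated convergence, and $QV\le\gamma V+1$.

To verify Assumption 2.2(b), run a policy $f\in\mathbf F$ from $x$ and from $x'$ with the same demands. Both trajectories lie below the process $y_{t+1}=(y_t+\bar a-\zeta_t)^+$ started at $y_0=\max(x,x')$. They coincide from the time $\tau$ at which $y_t$ first vanishes. Hence
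$$|P_f^nu(x)-P_f^nu(x')|\le2\|u\|\,E[V(y_n);\tau>n]\le2\gamma^n\|u\|\,(V(x)+V(x')).$$
Integrating in $x'$ against the $k$-step distribution from $0$ gives
$$|P_f^nu(x)-P_f^{n+k}u(0)|\le2\gamma^n\|u\|(V(x)+\kappa).$$
So the $n$-step distributions from $0$ converge in $V$-weighted variation to an invariant law $\mu_f$, and Assumption 2.2(b) holds with $M=2(1+\kappa)$.

EXAMPLE 6.2. Let $X=\{0,1\}$ and $V\equiv1$. At state $1$ there is a single action, which costs $1$ and leads to state $0$. At state $0$ the action $a\in\{0,\frac12,\frac34\}$ is the probability of moving to state $1$, and the respective costs are $0$, $-\frac12$ and $-\frac58$. Assumptions 2.1 and 2.2 hold. Writing functions on $X$ as pairs, we find
$$\varrho^*=0,\qquad h=(-\tfrac13,\tfrac23),\qquad A^*(0)=\{0,\tfrac12\},\qquad f^*(0)=\tfrac12 .$$
For $n\ge2$, dynamic programming gives $\widehat J_n=(-\frac12,\frac12)$ and $J_n^*=(-\frac58,\frac38)$. By (9), $\theta=\frac16$ and $\omega=\frac7{24}$. Thus every policy, however it uses history or randomization, has overtaking deficit at least $\frac16$, and $f^*$ has deficit exactly $\frac16$.

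**7. Concluding remarks and open problems.** Under Assumptions 2.1 and 2.2, the overtaking deficit, the opportunity cost and Dutta's cost rank all policies in the same way. Overtaking optimality asks in addition that the least deficit $\theta$ be zero. By (9) and (10), $\theta$ is the least opportunity cost in the reduced model, just as $\omega$ is in the original one.

Several questions remain. Aperiodicity, which is implicit in Assumption 2.2(b), is essential in Lemma 5.1, and we do not know what replaces (10) in periodic or multichain models. We also do not know whether the uniformity in $f$ can be dropped from Assumption 2.2(b) under weak continuity. Finally, for strong overtaking optimality Corollary 4.4 gives only a sufficient condition.
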